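# An Explicit Preconditioner with Polylogarithmically Many Outliers for Parabolic Control from Closed Analytic Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider final-state control of an advection–diffusion equation in a domain of $\mathbb R^d$, with regularization parameter $\epsilon$. The control is a source on a closed hypersurface, or the flux through a boundary component. We give an explicit preconditioner that depends on neither the surrounding domain nor the lower-order coefficients. If the hypersurface and the coefficients are analytic, all but $O(\log^{3(d-1)}(1/\epsilon))$ eigenvalues of the preconditioned operator lie in any prescribed neighborhood of unity, with an extra factor $(\log\log(1/\epsilon))^2$ when $d=2$. The heat equation in a ball shows that the exponent is sharp for this preconditioner. In exact arithmetic, the conjugate gradient algorithm therefore needs a number of iterations that is polylogarithmic in $1/\epsilon$. By contrast, a preconditioner of the form $\epsilon I$ plus finite rank needs rank at least of order $\epsilon^{1-d}$ to achieve a bounded condition number. With larger exponents, the upper bounds extend to Gevrey class 3 and, in the plane, to controls on arcs. The analysis concerns the undiscretized state equation.

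## 1 Introduction

Steering a diffusion process to a prescribed final state is an ill-posed problem. It is usually replaced by a least-squares problem with a small regularization parameter $\epsilon$, whose normal equations are solved by the conjugate gradient algorithm [6]. Each iteration costs two parabolic solves, and the condition number is of order $1/\epsilon$. When the control acts only on a curve or a surface, a good fit may require a very small $\epsilon$; values down to $10^{-12}$ occur in [3]. Preconditioning is then essential.

Berggren and Glowinski [3] precondition by keeping the part of the forward map that belongs to the first $p$ eigenfunctions of the elliptic operator and discarding the rest. This works well in their experiments, where a line source has at most eight spatial degrees of freedom. The method requires a selfadjoint operator and an eigenvalue calculation in the domain. Low-rank approximations of the normal operator [8] have the same form, $\epsilon I$ plus finite rank. For finitely many actuators, rapid decay of the singular values is known [9] [18]. For controls that vary freely along the surface, we show that the required rank grows like a power of $1/\epsilon$.

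Regularization-robust preconditioners have been constructed for tracking functionals [16]. They are also known for limited observations, including observations at single instants, when the control acts throughout the domain [14]. The terminal-cost preconditioners in [4] likewise assume control everywhere. We know of no such result when the control is confined to a hypersurface and the observation to the final time.

We show here that almost all of the part discarded in [3] can be written down explicitly. Let $L\approx\log(1/\epsilon)$. For controls of tangential frequency $K\gg L^3$, the regularized normal operator agrees with that of the heat equation on a straight cylinder over the control surface, up to a *relative* error $O(L^3/K+\sqrt\epsilon)$. This assumes Gevrey class 3 near the surface and coefficients that are analytic in time. The equation may be nonselfadjoint and time dependent.

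The use of a flat model to approximate a Hessian is an established idea [1], but freezing coefficients cannot give this result. The resulting error is a negative power of $K$, whereas the model has arbitrarily small singular values at every $K$. The error thus falls below the regularization level only when $K$ exceeds a power of $1/\epsilon$. We instead express the true final state, up to $O(\epsilon)$, as the image of the *model's final state* under a map close to an isometry. The device comes from the one-dimensional theory of transmutation operators [13], used for parabolic equations in [7] and in backstepping control [17]. In our setting the kernel is a series of tangential differential operators of growing order, which must be truncated and estimated in a boundary layer.

Section 2 collects the consequences of spectral equivalence on a subspace of finite codimension. Section 3 defines the preconditioner and proves the main results, Theorems 3.1 and 3.2. Section 4 contains the lower bounds. A commutator estimate is proved in an appendix.

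## 2 Preconditioning an Abstract Least-Squares Problem up to Finite Rank

Let $\mathcal U$ and $H$ be real Hilbert spaces, and let $\mathcal A:\mathcal U\to H$ be linear and bounded. The minimizer of $\frac\epsilon2\|v\|^2+\frac12\|\mathcal Av-y_T\|^2$ solves

$$\mathcal Mv=\mathcal A^*y_T,\qquad \mathcal M=\epsilon I+\mathcal A^*\mathcal A. \tag{2.1}$$

Let $\mathcal C$ be selfadjoint, and suppose that $\epsilon I\le\mathcal M,\mathcal C\le\Lambda I$. We write $\|v\|_{\mathcal C}^2=(v,\mathcal Cv)$, and similarly for $\mathcal M$. Our aim will be to establish

$$(1-\delta)\|v\|_{\mathcal C}^2\le\|v\|_{\mathcal M}^2\le(1+\delta)\|v\|_{\mathcal C}^2\qquad\forall v\in X, \tag{2.2}$$

where $0<\delta\le1/2$ and $X$ is a closed subspace of finite codimension $R$. The following consequences use standard arguments on outliers and deflation [2] [15].

**Theorem 2.1** *Assume (2.2).*

*(i) The spectrum of $\mathcal C^{-1}\mathcal M$ outside $[1-\delta,1+\delta]$ consists of at most $R$ eigenvalues on each side, counted with multiplicity.*

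*(ii) In exact arithmetic, the conjugate gradient algorithm preconditioned by $\mathcal C$ reduces the $\mathcal M$-norm of the error by a factor $\eta\in(0,1)$ within $2R+\lceil R\log_2(2\Lambda/\epsilon)+\log_2(1/\eta)\rceil$ iterations.*

*(iii) There is a positive definite $\mathcal P$, differing from $\mathcal C^{-1}$ by an operator of rank at most $2R$, such that the whole spectrum of $\mathcal{PM}$ lies in $[1-\delta,1+\delta]$.*

PROOF: Statement (i) is the min–max principle. For (ii), let $x_i\ge\epsilon/\Lambda$ be the outliers. The polynomial $(1-x)^k\prod_i(1-x/x_i)$ equals one at zero, vanishes at the outliers, and has modulus at most $2^{-k}(2\Lambda/\epsilon)^R$ on $[1-\delta,1+\delta]$. The claim follows from the optimality of the conjugate gradient iterates.

For (iii), write $X=\ker F^*$ with $F:\mathbb R^R\to\mathcal U$ injective. For $B=\mathcal M$ or $\mathcal C$, put $B_F=B^{-1}F(F^*B^{-1}F)^{-1}F^*B^{-1}\ge0$. Then

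$$(g,(B^{-1}-B_F)g)=\sup_{v\in X\setminus\{0\}}\frac{(g,v)^2}{(v,Bv)}.$$

By (2.2), $\mathcal P=\mathcal C^{-1}-\mathcal C_F+\mathcal M_F$ satisfies $(1-\delta)\mathcal M^{-1}\le\mathcal P\le(1+\delta)\mathcal M^{-1}$. ∎

**Remark 2.1** Forming $\mathcal P$ takes $R$ solves with $\mathcal M$, to which (ii) applies. This work does not depend on the target $y_T$.

## 3 Application to a Parabolic Equation with a Surface Source

### 3.1 The Control Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\gamma$ be a compact connected hypersurface without boundary. We treat two cases together.

- *Interior source:* $\gamma\subset\Omega$. We set $\omega=1/2$ and $Z=\mathbb R\times\gamma$.
- *Boundary flux:* $\gamma$ is a component of $\partial\Omega$. We set $\omega=1$ and $Z=(0,\infty)\times\gamma$.

Let $V$ consist of the functions in $H^1(\Omega)$ that vanish on a given, possibly empty, part of $\partial\Omega\setminus\gamma$. For $v\in\mathcal U=L^2(0,T;L^2(\gamma))$, let $y$ solve

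$$\langle y_t,z\rangle+\int_\Omega\big(\nabla y\cdot\nabla z+(b\cdot\nabla y)z+ayz\big)=\int_\gamma vz\quad\forall z\in V,\qquad y(0)=0. \tag{3.1}$$

Recall that a function is of Gevrey class $s$ if $|\partial^\alpha g|\le C^{|\alpha|+1}|\alpha|!^s$ for all $\alpha$; class 1 means analytic. We assume throughout, for some $1\le s\le3$:

**(A)** *The hypersurface $\gamma$ is of Gevrey class $s$. So are $a$ and $b$ in a neighborhood of $\gamma\times[0,T]$ relative to $\overline\Omega\times[0,T]$. As functions of $t$ with values in $L^\infty(\Omega)$, $a$ and $b$ extend holomorphically to a neighborhood of $[0,T]$.*

The last condition holds for all bounded, time-independent coefficients. By the usual energy estimate [12], the forward map $\mathcal Av=y(T)$ is bounded into $H=L^2(\Omega)$, and we consider problem (2.1). We put

$$L=\lceil\log(1/\epsilon)\rceil,\qquad 0<\epsilon\le e^{-10}.$$

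The letters $c$ and $C$ denote positive constants that depend only on the data in (3.1). Subscripts such as $\delta$ indicate further dependence.

### 3.2 Preconditioning

Let $D=-\Delta_\gamma$ be the Laplace–Beltrami operator. We denote by $\mathcal U[K,K')$ the controls with values in the spectral subspace $K\le\sqrt D<K'$. By Weyl's law, the number of eigenvalues of $\sqrt D$ below $K$ is asymptotic to a constant times $K^{d-1}$.

For $\sigma\ge0$, define

$$Y(t,\sigma)=\omega\int_0^t(\pi\tau)^{-1/2}e^{-\sigma^2/4\tau}e^{-\tau D}v(t-\tau)\,d\tau. \tag{3.2}$$

This function solves $(\partial_t+D-\partial_\sigma^2)Y=0$ with $-\partial_\sigma Y(t,0)=\omega v(t)$. The forward map of the heat equation on the cylinder $Z$ is therefore $\mathcal A_0v=Y(T,|r|)\in L^2(Z)$. Our preconditioner is $\mathcal C=\epsilon I+\mathcal A_0^*\mathcal A_0$. A Gaussian integration gives

$$(\mathcal Cv)(t)=\epsilon v(t)+\omega\int_0^T\frac{e^{-(2T-t-t')D}}{\sqrt{\pi(2T-t-t')}}\,v(t')\,dt'. \tag{3.3}$$

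**Theorem 3.1** *Assume (A). There is a constant $C$ such that, if $K\ge CL^3$ and $v\in\mathcal U[K,\infty)$, then*

$$\big|\,\|\mathcal Av\|-\|\mathcal A_0v\|\,\big|\le C\frac{L^3}{K}\|\mathcal A_0v\|+C\epsilon\|v\|. \tag{3.4}$$

**Theorem 3.2** *Assume (A), and let $0<\delta\le1/2$. For all sufficiently small $\epsilon$, the preconditioner (3.3) satisfies (2.2) with*

$$R\le C_\delta\begin{cases}L^{3(d-1)}&\text{if } s=1,\ d\ge3,\\ L^3\log^2L&\text{if } s=1,\ d=2,\\ L^{3d-1}&\text{if } 1<s\le3.\end{cases}$$

*Consequently, $O(RL+\log(1/\eta))$ preconditioned conjugate gradient iterations, in exact arithmetic, reduce the error in the $\mathcal M$-norm by a factor $\eta$. A correction of rank at most $2R$ reduces the condition number to at most $(1+\delta)/(1-\delta)$.*

The proofs occupy the next two subsections.

### 3.3 Transmutation Near the Control Surface

We use normal coordinates $(r,x)$, with $x\in\gamma$ and $|r|<r_*$. In the boundary case, $r\ge0$ inside $\Omega$. The elliptic operator becomes $-\partial_r^2+b_1\partial_r$ plus a tangential operator, whose principal part at $r=0$ is that of $D$. Set $h=\frac12\int_0^rb_1$. The substitution $y=e^hu$ removes the first-order term in $r$ and turns the parabolic operator into

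$$\partial_t+D-\partial_r^2+P(r),\qquad P(r)=rP_2(r)+P_1(r).$$

Here $P_i(r)$ is a differential operator on $\gamma$ of order at most $i$. Its coefficients are continuous in $r$ and of Gevrey class $s$ in $(x,t)$, uniformly in $r$.

In the boundary case, the flux condition reads $-\partial_ru-\frac12b_1u=v$ at $r=0$. We then extend $u$ and $P$ evenly in $r$ and put $P_0=-b_1|_{r=0}$. In the interior case we put $P_0=0$. With $\delta_0$ the Dirac measure at $r=0$, the state equation near $\gamma$ is in both cases

$$\mathcal Hu=2\omega v\,\delta_0,\qquad \mathcal H=\partial_t+D-\partial_r^2+P(r)+P_0\delta_0 .$$

For $u\in L^2(Z)$ supported in $|r|\le\ell<r_*$, let $Eu\in L^2(\Omega)$ be $e^{h(T)}u$, extended by zero. Since $e^h$ and the Jacobian are $1+O(r)$,

$$\big|\,\|Eu\|-\|u\|\,\big|\le C\ell\|u\|. \tag{3.5}$$

Suppose that $u$ is Lipschitz in $r$, smooth in $(x,t)$, supported in $|r|\le r_*/2$, zero at $t=0$, and even in the boundary case. Suppose also that $\mathcal Hu=2\omega v\delta_0+F_1(r)+F_0\delta_0$, with $F_1$ bounded. Then $e^hu$ solves (3.1) with an additional source. The traces on the surfaces $r=\text{const}$ are uniformly bounded on $V$. Estimating the additional source in $L^2(0,T;V')$ and applying the energy estimate, we get

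$$\|\mathcal Av-Eu(T)\|\le C\Big(\int\|F_1(r)\|_{\mathcal U}\,dr+\|F_0\|_{\mathcal U}\Big). \tag{3.6}$$

We also need an elementary property of repeated integration.

**Lemma 3.1** *Let $\mathcal IF(\sigma)=\int_\sigma^\ell F$. If $F\in L^2(0,\ell)$ has values in a Hilbert space and is orthogonal to the polynomials of degree less than $q$, where $q\ge0$, then $\|\mathcal I^nF\|\le(C\ell/(n+q))^n\|F\|$ for $n\ge1$.*

PROOF: Young's inequality gives $\|\mathcal I^n\|\le\ell^n/n!$, which suffices if $n>q/2$. For $k\ge1$, the Legendre polynomials satisfy $\int_x^1\mathsf P_k=(\mathsf P_{k-1}-\mathsf P_{k+1})/(2k+1)$. Hence, if $F$ has $k\ge1$ vanishing moments, then $\mathcal IF$ has $k-1$, and $\|\mathcal IF\|\le C\ell\|F\|/k$. For $n\le q/2$, apply this $n$ times. ∎

Fix a smooth function $0\le\chi_1\le1$ that equals one on $[0,1/2]$ and zero on $[3/4,\infty)$. The following is the central estimate.

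**Proposition 3.1** *There are constants $C_0$, $C$ with the following property. Let $N\ge1$ and $q\ge0$ be integers, with $q=0$ unless $s=1$, and suppose that*

$$K\ge C_0N^s,\qquad \vartheta:=\frac{N^3}{K(1+q)}\le\frac1{C_0}.$$

*Put $\ell=4N/K$ and $\chi(r)=\chi_1(|r|/\ell)$. Then, for $v$ in a closed subspace of $\mathcal U[K,2K)$ of codimension at most $CqK^{d-1}$,*

$$\|(1-\chi)\mathcal A_0v\|\le Ce^{-N}\|v\|, \tag{3.7}$$

$$\|\mathcal Av-E\chi\mathcal A_0v\|\le C\vartheta\|\mathcal A_0v\|+Ce^{-N}\|v\|. \tag{3.8}$$

PROOF: The constants below do not depend on $C_0$, which we take large. In particular, $\ell\le r_*/2$.

*Step 1: Localization.* For $\sigma\ge\ell/2$ we have $\sigma^2/8\tau+K^2\tau\ge K\ell/3\ge N$. Thus (3.2) gives

$$\|(1-\chi)Y(T)\|\le Ce^{-N}\int_0^T\tau^{-1/4}\|v(T-\tau)\|\,d\tau,$$

which proves (3.7). Next, $\int_0^\infty(\pi\tau)^{-1/2}e^{-\sigma^2/4\tau-K^2\tau}d\tau=e^{-K\sigma}/K$, and the $\sigma$-derivative of the integrand has one sign. Young's inequality in time yields

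$$\|Y(\cdot,\sigma)\|_{\mathcal U}\le K^{-1}e^{-K\sigma}\|v\|,\qquad\|\partial_\sigma Y(\cdot,\sigma)\|_{\mathcal U}\le e^{-K\sigma}\|v\|.$$

Put $Y_0=\chi Y$ and $f_0=-2\chi'\partial_\sigma Y-\chi''Y$. Let $Y_n=\mathcal I^nY_0$ and $f_n=\mathcal I^nf_0$, extended by zero for $\sigma>\ell$. Since $\mathcal I$ commutes with $\partial_\sigma$ on functions that vanish near $\ell$,

$$(\partial_t+D-\partial_\sigma^2)Y_n=f_n,\qquad\partial_\sigma Y_{n+1}=-Y_n. \tag{3.9}$$

Moreover,

$$\sup_\sigma\|Y_n\|_{\mathcal U}\le\frac{\ell^n}{n!}\frac{\|v\|}K,\qquad\sup_\sigma\|f_n\|_{\mathcal U}\le C\frac{\ell^n}{n!}\frac{e^{-2N}}\ell\|v\|. \tag{3.10}$$

*Step 2: The transmutation series.* Assume for now that $v$ is smooth and compactly supported in $(0,T)$, so that $Y$ is smooth for $\sigma\ge0$. Introduce the measure $m=dr+K^{-1}\delta_0$. For a time-dependent differential operator $Q$ on $\gamma$, define

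$$\mathcal L(r)Q=[\partial_t+D,Q]+P(r)Q\quad(r\ne0),\qquad\mathcal L(0)Q=KP_0Q. \tag{3.11}$$

These are again differential operators on $\gamma$. With $r_0=0$, put

$$Q_n=\mathcal L(r_n)\cdots\mathcal L(r_1)I,\qquad S_n=\sum_{i=1}^n|r_i-r_{i-1}|.$$

Writing $dm^n=dm(r_1)\cdots dm(r_n)$, we define

$$\begin{aligned}
u_n(r)&=(-\tfrac12)^n\int Q_n\,Y_n(S_n+|r-r_n|)\,dm^n,\\
g_n(r)&=(-\tfrac12)^n\int Q_n\,f_n(S_n+|r-r_n|)\,dm^n,\\
e_n(r)&=(-\tfrac12)^n\int(\mathcal L(r)Q_n)\,Y_n(S_n+|r-r_n|)\,dm^n.
\end{aligned}$$

For $n=0$ there is no integration, so $u_0(r)=Y_0(|r|)$. The integrands vanish unless $S_n\le\ell$ and $|r|,|r_1|,\dots,|r_n|\le\ell$. Each $u_n$ is Lipschitz in $r$, smooth in $(x,t)$, zero at $t=0$, and even in the boundary case.

For $n\ge1$, we have in the sense of distributions

$$-\partial_r^2\big[Y_n(S_n+|r-r_n|)\big]=-(\partial_\sigma^2Y_n)(S_n+|r-r_n|)+2Y_{n-1}(S_n)\,\delta_0(r-r_n).$$

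At $r_n=r$ we have $Q_n=\mathcal L(r)Q_{n-1}$ and $S_n=S_{n-1}+|r-r_{n-1}|$. The Dirac term therefore contributes $-e_{n-1}m$ to $\mathcal Hu_n$. By (3.9) and (3.11), the other terms contribute $g_n+e_nm$. For $n=0$, the Dirac term is $-2\partial_\sigma Y_0(0)\delta_0=2\omega v\delta_0$. The sum $u=\sum_{n=0}^Nu_n$ thus satisfies

$$\mathcal Hu=2\omega v\,\delta_0+\sum_{n=0}^Ng_n+e_N\,m. \tag{3.12}$$

*Step 3: The residual.* The functions $Y_n$ and $f_n$ take values in the spectral subspace $\sqrt D\le2K$. On this subspace, Lemma A.2 gives

$$\|Q_n\|\le\big(CK(N+n^s)\big)^n,\qquad1\le n\le N+1,\quad|r_i|\le\ell. \tag{3.13}$$

Bounding the indicator of $\{S_n\le\ell\}$ by $e^{n-nS_n/\ell}$ and integrating successively in $r_n,\dots,r_1$, we also find

$$\int_{S_n\le\ell}dm^n\le e^n\Big(\frac{2\ell}n+\frac1K\Big)^n\le\Big(\frac{3e\ell}n\Big)^n,\qquad 1\le n\le N. \tag{3.14}$$

Combine (3.10), (3.13), and (3.14). For $1\le n\le N$ and large $C_0$,

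$$\sup_r\|g_n\|_{\mathcal U}\le C\Big(\frac{CN^2(N+n^s)}{Kn^2}\Big)^n\frac{e^{-2N}}\ell\|v\|\le C\Big(\frac N{2n}\Big)^{2n}\frac{e^{-2N}}\ell\|v\|.$$

Since $1+\sum_{n\ge1}(N/2n)^{2n}\le e^N$, it follows that $\sum_{n=0}^N\int\|g_n\|_{\mathcal U}\,dr\le Ce^{-N}\|v\|$. Applying (3.13) with $n=N+1$ to $\mathcal L(r)Q_N$ gives, for every $r$ including $r=0$,

$$\|e_N(r)\|_{\mathcal U}\le(CKN^s)^{N+1}\Big(\frac{C\ell^2}{N^2}\Big)^N\frac{\|v\|}K\le CN^s\Big(\frac{CN^s}K\Big)^N\|v\|\le Ce^{-N}\|v\|.$$

By (3.6) and (3.12),

$$\Big\|\mathcal Av-E\sum_{n=0}^Nu_n(T)\Big\|\le Ce^{-N}\|v\|. \tag{3.15}$$

*Step 4: The relative estimate.* The operators $Q_n$ contain no time derivatives, so $u_n(T)$ depends on $v$ only through $Y_0(T)$. Minkowski's inequality, (3.13), and (3.14) give

$$\|u_n(T)\|\le\big(CK(N+n^s)\ell/n\big)^n\|\mathcal I^nY_0(T)\|,\qquad1\le n\le N.$$

In particular, (3.15) extends by continuity to all of $\mathcal U[K,2K)$. We now require the first $q$ moments of $Y_0(T)$ in $\sigma$ to vanish. This imposes at most $CqK^{d-1}$ continuous linear conditions on $v$. By Lemma 3.1,

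$$\|u_n(T)\|\le\Big(\frac{CN^2(N+n^s)}{Kn(n+q)}\Big)^n\|\mathcal A_0v\|\le(C\vartheta)^n\|\mathcal A_0v\|.$$

For $q=0$, the last inequality uses $(N+n^3)/n^2\le2N$. For $s=1$, it uses $N+n\le2N$. Summing over $n\ge1$ and noting that $u_0(T)=\chi\mathcal A_0v$, we obtain (3.8). ∎

### 3.4 Proofs of the Main Estimates

The lowest tangential frequencies are handled by analyticity in time.

**Lemma 3.2** *There is a space $\mathcal T\subset L^2(0,T)$ of piecewise polynomials, with $\dim\mathcal T\le CL^2$, such that $\|\mathcal Av\|+\|\mathcal A_0v\|\le C\epsilon^2\|v\|$ whenever $v\perp\mathcal T\otimes L^2(\gamma)$.*

PROOF: Let $\|\varphi\|=1$. Then $(\mathcal A^*\varphi)(T-\tau)=\psi(\tau)|_\gamma$, where $\psi$ solves the time-reversed adjoint equation with $\psi(0)=\varphi$. We must show that this function is within $C\epsilon^2$ of $\mathcal T\otimes L^2(\gamma)$. By weak convergence, it suffices to do so uniformly for the Galerkin approximations, which we also denote by $\psi$.

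By (A), these are holomorphic in a fixed sector $|\arg\tau|<\phi<\pi/2$, $|\tau|<T'$, with $T'>T$. The energy estimate on each ray gives $\sup\|\psi\|^2+\int\|\psi\|_V^2\,|d\tau|\le C$. By the trace inequality $\|\psi\|_{L^2(\gamma)}^2\le C\|\psi\|\|\psi\|_V$, the integral of $\|\psi\|_{L^2(\gamma)}^2$ over the part $|\tau|<\rho$ of a ray is at most $C\sqrt\rho$. The mean value property then gives $\|\psi(\tau)\|_{L^2(\gamma)}\le C|\tau|^{-1/4}$ in a smaller sector that still contains $(0,T]$.

The interval $\tau<\epsilon^8T$ thus contributes at most $C\epsilon^2$ in norm. Divide the rest into $O(L)$ intervals whose endpoints have ratio at most $1+c$, with $c$ small. By Cauchy's estimates, Taylor polynomials of degree $CL$ approximate the trace within $C\epsilon^2$ on each interval. The same argument applies on $Z$. ∎

PROOF OF THEOREM 3.1: For $K_0\ge C_0L^s$, put $K_j=2^jK_0$, $N_j=L+j$, and $\theta_j=N_j^3/K_j$. Since $L\ge10$, we have $\theta_{j+1}\le\frac23\theta_j$, and both $N_j^s/K_j$ and $\ell_j=4N_j/K_j$ decrease.

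Write $v\in\mathcal U[K_0,\infty)$ as $\sum_jv_j$ with $v_j\in\mathcal U[K_j,2K_j)$. Suppose that Proposition 3.1 applies to each $v_j$, with parameters $N_j$, $K_j$, $q_j$, $\vartheta_j$ and cutoff $\chi_j$. The functions $\mathcal A_0v_j$ are mutually orthogonal, and so are the $\chi_j\mathcal A_0v_j$. Hence $U=\sum_j\chi_j\mathcal A_0v_j$ satisfies $\|U\|\le\|\mathcal A_0v\|$, and it is supported in $|r|\le\ell_0$. By (3.7), (3.8), and the Cauchy–Schwarz inequality,

$$\|U-\mathcal A_0v\|\le C\epsilon\|v\|,\qquad\|\mathcal Av-EU\|\le C\Big(\sum_j\vartheta_j^2\Big)^{1/2}\|\mathcal A_0v\|+C\epsilon\|v\|.$$

Together with (3.5), this gives

$$\big|\,\|\mathcal Av\|-\|\mathcal A_0v\|\,\big|\le C\Big[\frac L{K_0}+\Big(\sum_j\vartheta_j^2\Big)^{1/2}\Big]\|\mathcal A_0v\|+C\epsilon\|v\|. \tag{3.16}$$

Taking $K_0=K\ge C_0L^3$ and all $q_j=0$, so that $\vartheta_j=\theta_j$, yields (3.4). ∎

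PROOF OF THEOREM 3.2: Let $\delta'=c\delta$ with $c$ small. We shall choose $K_0$ and the $q_j$ so that the bracket in (3.16) is at most $C\delta'$. The subspace $X$ is defined by two sets of conditions. The components $v_j$ satisfy the moment conditions of Proposition 3.1, and the component in $\mathcal U[0,K_0)$ is orthogonal to $\mathcal T\otimes L^2(\gamma)$. Thus

$$R\le CL^2K_0^{d-1}+C\sum_jq_jK_j^{d-1}. \tag{3.17}$$

By Lemma 3.2, (3.16) holds on all of $X$. The triangle inequality in $\mathbb R^2$ and $\sqrt\epsilon\|v\|\le\|v\|_{\mathcal C}$ then give

$$\big|\,\|v\|_{\mathcal M}-\|v\|_{\mathcal C}\big|\le\big|\,\|\mathcal Av\|-\|\mathcal A_0v\|\,\big|\le C(\delta'+\sqrt\epsilon)\|v\|_{\mathcal C},$$

which implies (2.2) for small $\epsilon$.

For $s>1$, take $K_0=L^3/\delta'$ and $q_j=0$. Then (3.17) gives $R\le C_\delta L^{3d-1}$.

For $s=1$, take $K_0=L/\delta'$, and let $J$ be the first index with $\theta_J\le\delta'$. Since $\theta_0=\delta'L^2$, we have $1\le J\le C\log L$. Hence $N_j\le CL$ for $j\le J$, and $K_J\le C_\delta L^3$. Choose

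$$q_j=\lfloor(J-j)\theta_j/\delta'\rfloor\quad(j<J),\qquad q_j=0\quad(j\ge J).$$

Then $\vartheta_j\le\delta'/(J-j)$ for $j<J$ and $\vartheta_j\le(2/3)^{j-J}\delta'$ for $j\ge J$, so the bracket is at most $C\delta'$. Finally, (3.17) gives

$$R\le C_\delta L^{d+1}+C_\delta L^3K_J^{d-2}\sum_{i=1}^Ji\,2^{-i(d-2)}.$$

The sum is bounded for $d\ge3$ and is $O(\log^2L)$ for $d=2$. Also, $d+1\le3(d-1)$. The remaining assertions follow from Theorem 2.1. ∎

### 3.5 Controls on an Arc

Let $d=2$, and restrict the controls to a finite union $\gamma_c$ of arcs of $\gamma$. With $\mathcal J$ denoting extension by zero, the normal operator is $\mathcal M_c=\mathcal J^*\mathcal M\mathcal J$. We precondition by extending, applying $\mathcal C^{-1}$, and restricting; that is, $\mathcal C_c^{-1}=\mathcal J^*\mathcal C^{-1}\mathcal J$. Constants may now also depend on $\gamma_c$.

**Theorem 3.3** *Assume (A) and $d=2$, and let $0<\delta\le1/2$. For all sufficiently small $\epsilon$, the pair $\mathcal M_c$, $\mathcal C_c$ satisfies (2.2) with $R\le C_\delta L^5$, and with $R\le C_\delta L^4$ if $s=1$.*

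PROOF: Partition $\mathcal C$ according to $\gamma_c$ and its complement. Then $\mathcal C_c=\mathcal C_{11}-\mathcal C_{12}\mathcal C_{22}^{-1}\mathcal C_{21}$, so

$$0\le(v,(\mathcal C_{11}-\mathcal C_c)v)\le\epsilon^{-1}\|\mathcal C_{21}v\|^2.$$

Theorem 3.2, applied with $\delta/2$, compares $\mathcal M_c$ with $\mathcal C_{11}$. It therefore suffices to obtain $\|\mathcal C_{21}v\|\le C\epsilon^2\|v\|$ by imposing $O(L^4)$ conditions.

In terms of arclength and $\tau=T-t$, the kernel of $\mathcal C_{21}$ is

$$\frac{\omega}{2\pi(\tau+\tau')}\sum_{k\in\mathbb Z}\exp\Big(-\frac{(x-x'+k|\gamma|)^2}{4(\tau+\tau')}\Big),\qquad x\in\gamma_c,\quad x'\notin\gamma_c.$$

Let $\rho(x)$ be the distance to the endpoints of $\gamma_c$, and let $G=\{\rho<\epsilon^8\}$. We have $\|\mathcal A_0v\|\le C\int\tau^{-1/4}\|e^{-\tau D}v(T-\tau)\|\,d\tau$ and

$$\|e^{-\tau D}1_G\|\le\min(1,C|G|^{1/2}\tau^{-1/4})\le C|G|^{1/4}\tau^{-1/8}.$$

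Hence the part of $v$ on which $\tau<\epsilon^8$ or $x\in G$ contributes at most $C\epsilon^2\|v\|$ to $\|\mathcal C_{21}v\|$.

Divide the remaining set into $O(L^2)$ rectangles with sides at most $c\tau$ and $c\rho(x)$, with $c$ small. On the concentric complex polydiscs that are eight times larger, the kernel is holomorphic in $(\tau,x)$ and bounded by $C\epsilon^{-8}$, uniformly in $(\tau',x')$. Its Taylor polynomials of degree $CL$ are thus accurate to $\epsilon^2$ on the rectangles. We require $v$ to be orthogonal to the polynomials of that degree on each rectangle, which is $O(L^4)$ conditions. ∎

### 3.6 Implementation

Expansion in eigenfunctions of $D$ reduces (3.3) to independent scalar integral equations in time, with explicit kernels. By Lemma 3.2, replacing $\mathcal A_0$ by its composition with the projection onto $\mathcal T\otimes L^2(\gamma)$ changes $\mathcal C$ by a relative amount $O(\epsilon)$. Each equation then becomes a positive definite system of order $O(L^2)$.

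For $d=2$, the eigenfunctions are the Fourier modes in arclength. Let the discrete control space be the tensor product of $\mathcal T$ with $N_c$ such modes. Once the small systems are factored, applying the preconditioner takes $O(L^2)$ fast Fourier transforms and $O(N_cL^4)$ further operations. It requires no solve in $\Omega$ and no eigenvalue calculation. For $d\ge3$, an eigenfunction expansion on $\gamma$ is needed, whose cost we do not analyze.

**Remark 3.1** Property (2.2) passes to the Galerkin restrictions of $\mathcal M$ and $\mathcal C$ on any closed subspace of controls, with no increase in $R$. If a discrete forward map satisfies $\|\mathcal A_hv-\mathcal Av\|\le\delta'\sqrt\epsilon\|v\|$ there, it changes $\|v\|_{\mathcal M}$ by a factor between $1-\delta'$ and $1+\delta'$. We make no claim about coarser discretizations of the state equation.

## 4 Lower Bounds

### 4.1 Finite-Rank Preconditioners

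The next result applies to the preconditioner of [3], and to any low-rank approximation of $\mathcal A^*\mathcal A$, on the full control space $\mathcal U$.

**Theorem 4.1** *Assume (A). If $\mathcal S$ is selfadjoint of rank $p$ and $\epsilon I+\mathcal S$ is positive definite, then the spectral condition number satisfies*

$$\kappa\big((\epsilon I+\mathcal S)^{-1}\mathcal M\big)\ge\frac c{\epsilon\,(p+1)^{1/(d-1)}}.$$

PROOF: For large $K$, consider the controls in $\mathcal U[K,2K)$ that are constant in time on $(T-K^{-2},T)$ and zero before. They form a space of dimension at least $cK^{d-1}$, on which (3.3) gives $\|\mathcal A_0v\|^2\ge c\|v\|^2/K$. Theorem 3.1, with $1/K$ in place of $\epsilon$, gives the same bound for $\mathcal A$ with a smaller $c$.

For $K=C(p+1)^{1/(d-1)}$, this space contains a nonzero element of $\ker\mathcal S$. At that element, the quotient $(v,\mathcal Mv)/(v,(\epsilon I+\mathcal S)v)$ is at least $c/(K\epsilon)$. By Lemma 3.2, $\mathcal A$ is arbitrarily small on suitable infinite-dimensional subspaces, which also meet $\ker\mathcal S$. The infimum of the quotient is therefore at most one. ∎

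### 4.2 The Heat Equation in a Ball

The scale $L^3$ is not an artifact of the proof. At tangential frequency $k$, curvature raises the bottom of the spectrum in a ball by an amount of order $k^{4/3}$. The regularized problem detects this shift when $k\ll L^3$.

**Theorem 4.2** *Let $\Omega$ be the unit ball, $\gamma=\partial\Omega$, and $a=0$, $b=0$. Let $\epsilon$ be sufficiently small, and let $Dz=k^2z$ with $\|z\|=1$ and $L\le k\le L^3$. Then there is a nonzero control $v=w(t)z$ such that*

$$\|v\|_{\mathcal C}^2\ge c\,\sinh^2(cLk^{-1/3})\,\|v\|_{\mathcal M}^2. \tag{4.1}$$

*Consequently, for each $\eta\in(0,1/2)$ and all sufficiently small $\epsilon$, the operator $\mathcal C^{-1}\mathcal M$ has at least $c_\eta L^{3(d-1)}$ eigenvalues below $\eta$.*

PROOF: Let $\phi_i(\rho)z$ be the normalized Neumann eigenfunctions with angular part $z$, and let $\lambda_i$ be their eigenvalues. Put $\hat w(\lambda)=\int_0^Te^{-\lambda\tau}w(T-\tau)\,d\tau$. Separation of variables and (3.3) give

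$$\|\mathcal Av\|^2=\sum_i\phi_i(1)^2\hat w(\lambda_i)^2,\qquad\|\mathcal A_0v\|^2=\frac2\pi\int_0^\infty\hat w(k^2+\xi^2)^2\,d\xi. \tag{4.2}$$

The numbers $\lambda_i-k^2$ are the eigenvalues of the form

$$\mathcal E(\phi)=\int_0^1\big(\phi'^2+k^2(\rho^{-2}-1)\phi^2\big)\rho^{d-1}d\rho .$$

With $l=k^{-2/3}$, the second term gives $\int_0^{1-l}\phi^2\rho^{d-1}d\rho\le l^2\mathcal E(\phi)$. Hence

$$\sup_{[1-2l,1]}\phi^2\le\frac2l\int_{1-2l}^{1-l}\phi^2+4l\int_{1-2l}^1\phi'^2\le Cl\,\mathcal E(\phi).$$

It follows that $\|\phi\|^2\le Cl^2\mathcal E(\phi)$ and $\phi(1)^2\le Cl\,\mathcal E(\phi)$. With $g=ck^{4/3}\le k^2$, these inequalities imply

$$\lambda_i\ge k^2+2g,\qquad\sum_i\frac{\phi_i(1)^2}{\lambda_i-k^2}\le\frac C{\sqrt g}. \tag{4.3}$$

Let $U_n$ be the Chebyshev polynomial of the second kind, and let $\lambda_*=k^2+g$. We define $w$ by

$$\hat w(\lambda)=\frac{1-e^{-\lambda/k^2}}{\lambda/k^2}\;U_n\big(e^{-(\lambda-\lambda_*)/k^2}\big).$$

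This $w$ is piecewise constant on $n+1$ intervals of length $k^{-2}$. They fit in $(0,T)$ when $n\le L$ and $\epsilon$ is small. The absolute values of the coefficients of $U_n$ sum to at most $3^n$, so $\|w\|\le k(3e^2)^n$. We choose $n=\lfloor cL\rfloor$ with $c$ so small that

$$\epsilon\|w\|^2\le k^2\sqrt\epsilon\le Ck^2/\sqrt g .$$

For $\lambda\ge k^2+2g$, we use $U_n(x)^2\le1/(1-x^2)$ on $(-1,1)$ and $1/(1-e^{-2x})\le1+1/x$ for $x>0$. These give

$$\hat w(\lambda)^2\le\frac{k^4}{\lambda^2}\,\frac{\lambda}{\lambda-\lambda_*}\le\frac{2k^2}{\lambda-k^2}.$$

By (4.2) and (4.3), $\|v\|_{\mathcal M}^2\le Ck^2/\sqrt g$.

For $\lambda=k^2+\xi^2$ with $\xi^2\le g/2$, the argument of $U_n$ is $\cosh\alpha$, where $\alpha$ is comparable to $\sqrt g/k$ and hence to $k^{-1/3}$. Since $U_n(\cosh\alpha)=\sinh((n+1)\alpha)/\sinh\alpha$, (4.2) gives

$$\|\mathcal A_0v\|^2\ge c\,\frac{k^2}{\sqrt g}\,\sinh^2(cLk^{-1/3}).$$

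This proves (4.1).

Thus $\|v\|_{\mathcal M}^2<\eta\|v\|_{\mathcal C}^2$ whenever $L\le k\le c_\eta L^3$. The number of orthonormal spherical harmonics in this range is of order $L^{3(d-1)}$. The corresponding controls are orthogonal for both $\mathcal M$ and $\mathcal C$. The spectrum below $1/2$ is discrete by Theorems 2.1 and 3.2, so the min–max principle gives the stated count. ∎

## 5 Summary and Conclusions

Under assumption (A), the regularized control problem agrees with its cylinder model at tangential frequencies above a large multiple of $\log^3(1/\epsilon)$. The shape of the domain, the remaining boundary conditions, and the lower-order coefficients matter in only polylogarithmically many directions. A finite-rank correction, as proposed in [3], is therefore enough once it is added to the operator (3.3) rather than to $\epsilon I$. The required rank falls from at least order $\epsilon^{1-d}$ to a power of $\log(1/\epsilon)$. The ball shows that the frequency threshold is sharp. For analytic data, it also shows that the outlier count is sharp when $d\ge3$, and sharp up to a factor $\log^2L$ when $d=2$.

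The results are asymptotic, the constants have not been evaluated, and we report no numerical experiments. We have not treated Dirichlet controls, surfaces with edges in $d\ge3$, or curves that meet the boundary, such as the segment in the test problems of [3]. The unsteady Stokes equations, suggested in [3], would require a version of the series in Section 3.3 that accounts for the pressure.

## Appendix

### Estimates of Iterated Commutators

We cover $\gamma$ by finitely many coordinate patches $O$. Each is relatively compact in a larger patch $O'$, which is in turn relatively compact in a Gevrey chart.

We use the theorem of elliptic iterates, proved in [11] for $s=1$ and in [12, Chapter 8] for $s\ge1$. It states that if $\|D^iw\|\le(2i)!^s$ for all $i\ge0$, then

$$\|\partial^\alpha w\|_{L^2(O')}\le C^{|\alpha|+1}|\alpha|!^s\quad\text{for all }\alpha. \tag{A.1}$$

The constant can be taken independent of $w$. Indeed, the Banach space normed by $\sup_i\|D^iw\|/(2i)!^s$ is the union, over integers $C$, of the closed, convex, symmetric sets defined by (A.1). By Baire's theorem, one of them contains a ball about the origin.

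**Lemma A.1** *If $w$ lies in the spectral subspace $\sqrt D\le2K$, where $K\ge1$, and $|\alpha|^s\le K$, then $\|\partial^\alpha w\|_{L^2(O)}\le C(CK)^{|\alpha|}\|w\|$.*

PROOF: Let $\|w\|=1$ and $\nu=\lceil K^{1/s}\rceil$. Then $\|D^iw\|\le(2K)^{2i}\le e^{C\nu}(2i)!^s$, so (A.1) holds with an additional factor $e^{C\nu}$.

Choose $\zeta\in C_c^\infty(O')$ equal to one on $O$, with $|\partial^\alpha\zeta|\le(C\nu)^{|\alpha|}$ for $|\alpha|\le\nu$ [10, Theorem 1.4.2]. Leibniz' rule gives $\||\xi|^\nu\widehat{\zeta w}\|\le(C\nu^s)^\nu\le(CK)^\nu$. Since $\|\zeta w\|\le C$, Hölder's inequality yields $\||\xi|^j\widehat{\zeta w}\|\le C(CK)^j$ for $j\le\nu$. ∎

The next proof uses weighted norms in the spirit of the formal norms of [5].

**Lemma A.2** *There are constants $C_1$, $C$ with the following property. Let $n\ge1$, $K\ge C_1n^s$, and $|r_1|,\dots,|r_n|\le\ell\le r_*/2$. Let $Q_n=\mathcal L(r_n)\cdots\mathcal L(r_1)I$, with $\mathcal L$ given by (3.11). Then, for $t\in[0,T]$ and $w$ in the spectral subspace $\sqrt D\le2K$,*

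$$\|Q_n(t)w\|\le\big(CK(\ell K+n^s)\big)^n\|w\|.$$

PROOF: Let $\rho=cn^{1-s}$. For a function $f$ on $O\times[0,T]$ and $0\le j\le2n$, define

$$|f|_j=\sum_{|\beta|\le j}\frac{\rho^{|\beta|}}{\beta!}\sup|\partial_{x,t}^\beta f|.$$

These norms are submultiplicative, and each first derivative satisfies

$$|\partial f|_{j-1}\le(j/\rho)|f|_j\le Cn^s|f|_j. \tag{A.2}$$

Let $g$ be a coefficient of $D$, $P_0$, $P_1(r)$, or $P_2(r)$. We use $(i+k)!\le2^{i+k}i!\,k!$, together with $k!^{s-1}\le(2n)^{(s-1)k}$ for $k\le2n$. For a small fixed $c$, this gives

$$|\partial^\alpha g|_{2n}\le C^{|\alpha|+1}|\alpha|!^s\sum_{k\le2n}(C\rho)^kk!^{s-1}\le2C^{|\alpha|+1}|\alpha|!^s. \tag{A.3}$$

For $Q=\sum_{|\alpha|\le2n}f_\alpha\partial_x^\alpha$, put $|Q|_j=\sum_\alpha K^{|\alpha|}|f_\alpha|_j$. By (A.2), $|\partial_{x_i}\circ Q|_{j-1}\le2K|Q|_j$ when $C_1$ is large. Hence, for $|r|\le\ell$,

$$|P(r)Q|_{j-2}\le C(\ell K^2+K)|Q|_j,\qquad|KP_0Q|_j\le CK|Q|_j.$$

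We split the commutator as

$$[\partial_t+D,Q]=\sum_\alpha[\partial_t+D,f_\alpha]\,\partial^\alpha+\sum_\alpha f_\alpha[D,\partial^\alpha].$$

Every term of the first sum contains a derivative of some $f_\alpha$. By (A.2), its norm $|\cdot|_{j-2}$ is at most $C(n^sK+n^{2s})|Q|_j\le Cn^sK|Q|_j$. For the second sum, Leibniz' rule and (A.3) give

$$|[D,\partial^\alpha]|_{2n}\le CK^{|\alpha|+2}\sum_{k=1}^{|\alpha|}\binom{|\alpha|}k\Big(\frac CK\Big)^kk!^s\le CK^{|\alpha|+2}\sum_{k\ge1}\Big(\frac{C|\alpha|^s}K\Big)^k\le Cn^sK^{|\alpha|+1},$$

again for large $C_1$. Altogether,

$$|\mathcal L(r)Q|_{j-2}\le CK(\ell K+n^s)|Q|_j,\qquad|r|\le\ell.$$

Each application of $\mathcal L$ raises the order by at most two. Starting from $|I|_{2n}=1$, we find that $Q_n$ has order at most $2n$ and that $|Q_n|_0\le(CK(\ell K+n^s))^n$. Lemma A.1 gives $\|Q_n(t)w\|_{L^2(O)}\le C^{2n+1}|Q_n|_0\|w\|$. Summing over the patches completes the proof. ∎

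## References

[1] E. Arian and S. Ta'asan. Analysis of the Hessian for aerodynamic optimization: inviscid flow. *Comput. Fluids* 28, 1999.

[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[3] M. Berggren and R. Glowinski. A spectral preconditioner for control problems associated with linear evolution equations. *East-West J. Numer. Math.* 3, 1995.

[4] A. Bouillon, G. Samaey, and K. Meerbergen. On generalized preconditioners for time-parallel parabolic optimal control. arXiv:2302.06406.

[5] L. Boutet de Monvel and P. Krée. Pseudo-differential operators and Gevrey classes. *Ann. Inst. Fourier* 17, 1967.

[6] C. Carthel, R. Glowinski, and J.-L. Lions. On exact and approximate boundary controllabilities for the heat equation: a numerical approach. *J. Optim. Theory Appl.* 82, 1994.

[7] D. Colton. Integral operators and reflection principles for parabolic equations in one space variable. *J. Differential Equations* 15, 1974.

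[8] H. P. Flath, L. C. Wilcox, V. Akçelik, J. Hill, B. van Bloemen Waanders, and O. Ghattas. Fast algorithms for Bayesian uncertainty quantification in large-scale linear inverse problems based on low-rank partial Hessian approximations. *SIAM J. Sci. Comput.* 33, 2011.

[9] L. Grubišić and D. Kressner. On the eigenvalue decay of solutions to operator Lyapunov equations. *Systems Control Lett.* 73, 2014.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[11] T. Kotake and M. S. Narasimhan. Regularity theorems for fractional powers of a linear elliptic operator. *Bull. Soc. Math. France* 90, 1962.

[12] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, Vols. I–III. Springer, 1972–73.

[13] V. A. Marchenko. *Sturm–Liouville Operators and Applications*. Birkhäuser, 1986.

[14] K.-A. Mardal, J. Sogn, and S. Takacs. A robust and time-parallel preconditioner for parabolic reconstruction problems using Isogeometric Analysis. arXiv:2407.17964.

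[15] R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.* 24, 1987.

[16] J. W. Pearson, M. Stoll, and A. J. Wathen. Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[17] A. Smyshlyaev and M. Krstic. On control design for PDEs with space-dependent diffusivity or time-dependent reactivity. *Automatica* 41, 2005.

[18] T. Stillfjord. Singular value decay of operator-valued differential Lyapunov and Riccati equations. arXiv:1804.02197.
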